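\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Nested Lattice Codes for Computation over Analytic Two-User Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we find the high-SNR limits of computing the sum of two independent messages over the multiple access channel with output $g(X,Y)+\delta N$. The inputs lie in $[0,1]$, $g$ is any real-analytic function that depends on both, the noise is i.i.d.\ with finite variance and differential entropy, and the designer chooses the group in which the sum is taken. We show that, as $\delta\to0$, nested lattice codes with scalar companders achieve the weighted sum capacity, for any fixed positive integer weights, to within $O(\log\log(1/\delta))$. With time sharing they achieve the whole degrees of freedom region, which we express through the curvature of $g$. On every such channel both users can have $3/4$ of a degree of freedom, against $1/2$ if both messages are decoded. If the first partial derivatives and the curvature of $g$ have no zeros, no code does better.
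\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{attice} codes allow a receiver to decode the sum of two messages without decoding either one. The idea goes back to the linear codes of \cite{KM}, and it was applied to multiple access channels in \cite{NG07}. In \cite{NG11} it was shown that, when the channel adds its inputs and the noise is weak, both users can send at nearly the single-user capacity. This is twice the common rate that is possible if both messages are decoded. The degrees of freedom of such schemes in linear networks were studied in \cite{NW}, and nonlinear target functions over a linear channel in \cite{GBS}.

Sahebi and Pradhan \cite{SP} showed that nested lattice codes are optimal for point-to-point problems with side information, for general continuous sources and channels. Their motivation was the advantage of these codes in multi-terminal problems. Inner bounds for computation over general multiple access channels were later obtained in \cite{PP,Lim,ShP}. In the other direction, it was shown in \cite{KND} that, for most pairs of a target function and a finite deterministic channel, nothing is gained over decoding both messages. This leaves two questions. How much of the lattice gain survives when the channel is smooth but does not add its inputs? Are lattice codes still the best way to obtain it? To our knowledge, neither has been answered.

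In this paper we answer both questions at high SNR, for two users with inputs in $[0,1]$ and a channel $g(X,Y)+\delta N$ with $g$ real analytic. The scheme is to find an input rectangle on which $g$ is a sum, up to scalar changes of variable and an error $O(\delta)$, and to use a nested lattice code there. The main result is a converse, valid for all block codes and all groups, which shows that this scheme is optimal for each fixed weighted sum rate up to a term $O(\log\log(1/\delta))$.

One consequence is that part of the gain always survives. Every channel in this class is a sum, in the above sense, on a strip of width about $\sqrt\delta$, and this gives each user $3/4$ of a degree of freedom. Another consequence is that the rest of the gain is fragile. For $g=x+y+\epsilon x^2y$, the largest common rate has one degree of freedom when $\epsilon=0$ and exactly $3/4$ for every fixed $\epsilon>0$.

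The coding argument in the achievability proof is that of \cite{SP}, combined with the decoding of sums as in \cite{KM,NG07}. The curvature we use, and its relation to the closing of Reidemeister figures, are classical in web geometry \cite{BB}. Non-additive functions are known to expand sets \cite{ER}, and curvature is used in \cite{RZ,Christ} to prove expansion and smoothing estimates for scalar variables. Those results do not address block codes. Our converse uses conditionally independent copies as in \cite{Tao}, an entropy form of the counting behind the sublevel set estimates of \cite{CCW}, and a simple case of the regularity lemma for geometric relations \cite{FGLNP}.

Section \ref{sec:prelim} gives the model and the definitions. Section \ref{sec:main} states and proves the coding theorem and its converse. Section \ref{sec:dof} derives the degrees of freedom region, and Section \ref{sec:concl} concludes. Three lemmas of a geometric nature are proved in the Appendix.

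\section{Preliminaries}\label{sec:prelim}
\subsubsection{Channel Model}
At time $i$ the users send $X_i,Y_i\in[0,1]$ and the receiver observes
\begin{align*}
Z_i=g(X_i,Y_i)+\delta N_i .
\end{align*}
The following assumptions hold throughout. The function $g$ is real analytic on a neighborhood of $\mathcal S=[0,1]^2$, and neither partial derivative $g_x$, $g_y$ vanishes identically on $\mathcal S$. The $N_i$ are i.i.d.\ and independent of the messages, with finite variance and finite differential entropy. There is no feedback. We write $\ell=\log(1/\delta)$, which is $\frac12\log\mathrm{SNR}$ up to an additive constant.

\subsubsection{Achievability and the Capacity Region}
A code of length $n$ consists of a group, two finite subsets $\mathcal M_1,\mathcal M_2$ of it, encoders $\mathcal M_j\to[0,1]^n$, and a decoder. The messages $M_j$ are independent and uniform on $\mathcal M_j$. The decoder must recover the group product $W=M_1M_2$. The rates of the code are $\frac1n\log|\mathcal M_j|$.

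A pair $(R_1,R_2)\in\R_+^2$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has rates at least $R_j-\epsilon$ and error probability at most $\epsilon$. The capacity region $\mathcal C(\delta)$ is the set of achievable pairs.

This freedom in the choice of the group matters only for the converse. Our codes use $\mathcal M_j=\Z_p^{k_j}$ for a prime $p$, and $W$ is the usual mod-$p$ sum, with the shorter message padded by zeros as in \cite{NG11}.

\subsubsection{Nested Lattice Codes}
We use the parity check construction of \cite{SP}, up to scaling and shift. Given $\mathsf H\in\Z_p^{l\times n}$, $\mathsf H'\in\Z_p^{k\times n}$, $c\in\Z_p^l$ and $c'\in\Z_p^k$, the outer code is the shifted lattice $\{u\in\Z^n:\mathsf Hu=c\}$. The bin of $m\in\Z_p^k$ is
\begin{align*}
\mathfrak B_m=\{u\in\Z^n:\ \mathsf Hu=c,\ \mathsf H'u=c'+m\}.
\end{align*}
These equations are taken mod $p$.

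\subsubsection{Curvature and Flat Rectangles}
Where $g_xg_y\ne0$, the \emph{curvature} of $g$ is
\begin{align*}
K=\partial_x\partial_y\log|g_x/g_y| .
\end{align*}
It vanishes identically if and only if, near each such point, $g=F(\alpha(x)+\beta(y))$ for some functions $F,\alpha,\beta$ \cite{BB}. The function $K_0=g_x^2g_y^2K$ extends analytically to a neighborhood of $\mathcal S$.

Let $\Omega=I\times J\subseteq\mathcal S$ be a closed rectangle with nonempty interior. Put $\lambda=\min_\Omega|g_x|$ and $\mu=\min_\Omega|g_y|$. We call $\Omega$ \emph{regular} if $\lambda,\mu>0$ and $|g_x|\le2\lambda$, $|g_y|\le2\mu$ on $\Omega$. Its \emph{sides} and its \emph{defect} are
\begin{align*}
a=\lambda|I|,\quad b=\mu|J|,\quad \Delta=\min(a,b)\,|I||J|\max_\Omega|K| .
\end{align*}
A regular rectangle is \emph{$\delta$-flat} if $\Delta\le\delta$.

Rescale $x$ by $\pm\lambda$ and $y$ by $\pm\mu$, and translate. Then $g|_\Omega$ becomes a function $G(s,t)$ on $[0,a]\times[0,b]$ with $G_s,G_t\in[1,2]$, which we call the \emph{normal form}. Its curvature is $K_G=\pm K/(\lambda\mu)$, so $\Delta=ab\min(a,b)\max|K_G|$.

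Any fixed regular square contains $\delta$-flat rectangles with sides $(a,b)\asymp(1,\sqrt\delta)$ and $(a,b)\asymp(\sqrt\delta,1)$. We call them the two \emph{strips}.

\subsubsection{Two Facts on Analytic Functions}
The real field with restricted analytic functions is o-minimal and polynomially bounded \cite{vdD,vdDM}. We use two standard consequences.

(F1) A positive function on $(0,1)$ that is definable in this structure is asymptotic to $c\delta^\theta$ as $\delta\to0$, for some $c>0$ and some rational $\theta$.

(F2) Let $f$ be analytic near $\mathcal S$. There is a constant $C$ such that, for every real $z$, the set $\{f>z\}\cap\mathcal S$ meets each horizontal or vertical line in at most $C$ intervals, and its boundary is a union of at most $C$ monotone arcs. Points and axis-parallel segments count as monotone arcs.

\subsubsection{The Flatness Exponent}
For a pair $\nu=(\nu_1,\nu_2)$ of positive integers define
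\begin{align*}
\mathcal A_\nu(\delta)=\sup\{a^{\nu_1}b^{\nu_2}:\ \Omega\text{ is $\delta$-flat}\}.
\end{align*}
This function is definable, so by (F1) there is a rational number $\theta(\nu)$ with $\mathcal A_\nu(\delta)\asymp\delta^{\theta(\nu)}$ as $\delta\to0$. The function $\mathcal A_\nu$ is bounded and nondecreasing, and the strips bound it from below. Hence
\begin{align}
&0\le\theta(\nu)\le\tfrac12\min(\nu_1,\nu_2),\label{eq:theta}\\
&\mathcal A_\nu(z)\le Cz^{\theta(\nu)}\quad\text{for all }z>0.\label{eq:hom}
\end{align}

\subsubsection{Notation}
Logarithms are natural and $\delta$ is sufficiently small. The letter $C$, the letter $c$ in inequalities, and all implied constants denote positive constants that depend only on $g$, $\nu$ and the law of the noise. We write $f\asymp f'$ if $cf\le f'\le Cf$. We put $L=1+\max_{\mathcal S}\max(|g_x|,|g_y|)$.

\section{Channel Coding}\label{sec:main}
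We show that the flatness exponent determines the weighted sum capacity.

\begin{theorem}\label{thm:main}
For every channel satisfying the assumptions of Section \ref{sec:prelim} and all positive integers $\nu_1,\nu_2$, as $\delta\to0$,
\begin{align*}
\sup_{\mathcal C(\delta)}(\nu_1R_1+\nu_2R_2)=\big(\nu_1+\nu_2-\theta(\nu)\big)\ell+O(\log\ell).
\end{align*}
The lower bound holds with error $O(1)$. It is achieved by nested lattice codes with scalar companders, over $\Z_p$ for any prime $p\ge L/\delta$.
\end{theorem}

\subsection{Achievability}
The first lemma turns a flat rectangle into an adder.

\begin{lemma}\label{lem:adder}
Let $I\times J$ be $\delta$-flat with sides $a,b$. There are continuous maps $\phi:[0,a/4]\to I$, $\psi:[0,b/4]\to J$ and $F:\R\to\R$ such that, for all $\xi,\eta,z$,
\begin{align*}
\big|F\big(g(\phi(\xi),\psi(\eta))+z\big)-\xi-\eta\big|\le128\delta+4|z| .
\end{align*}
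\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Fix such a rectangle with $a\ge b\ge8\delta$; the case $b>a$ is symmetric. Put $q_1=\lfloor b/(4\delta)\rfloor$ and $q_2=\lfloor a/(4\delta q_1)\rfloor$. Both lie between $1$ and $p$. The users send
\begin{align*}
X_i=\phi\big(\delta(u_i+q_1h_i)\big),\qquad Y_i=\psi(\delta v_i),
\end{align*}
where $u,v\in\{0,\dots,q_1-1\}^n$ form the \emph{common layer} and $h\in\{0,\dots,q_2-1\}^n$ is the \emph{private layer} of user 1.

The receiver rounds $F(Z_i)/\delta$ to the nearest integer $\hat S_i$. By Lemma \ref{lem:adder}, the errors
\begin{align*}
\hat S_i-q_1h_i-(u_i+v_i)\quad\text{and}\quad\lfloor\hat S_i/q_1\rfloor-h_i
\end{align*}
are at most $131+4|N_i|$ in absolute value, whatever the inputs. So, with probability tending to one, both error vectors lie in
\begin{align*}
\mathcal E=\{e\in\Z^n:\|e\|_1\le(132+4\E|N_1|)\,n\}.
\end{align*}
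There is a constant $C_1$ with $|\mathcal E-\mathcal E|\le e^{C_1n}$.

Each layer uses a nested lattice code with $\mathsf H,\mathsf H',c,c'$ uniform and independent. Here $l$ is the least integer with $p^l\ge e^{(C_1+1)n}$. The two users share the code of the common layer.

\subsubsection{Encoding Error}
In a layer with alphabet size $q$, the encoder looks for a point of $\mathfrak B_m$ in $\{0,\dots,q-1\}^n$. As in \cite{SP}, the events that the individual points lie in $\mathfrak B_m$ are pairwise independent, and each has probability $p^{-k-l}$. By Chebyshev's inequality the search fails with probability at most $p^{k+l}/q^n$. This tends to zero, uniformly in $m$, if
\begin{align}\label{eq:layer}
\frac kn\log p\le\log q-C_1-2 .
\end{align}
If the right side is negative, the layer is left empty and its vectors are set to zero.

\subsubsection{Decoding Error}
With probability at least $1-e^{-n}$, no element of $\mathcal E-\mathcal E$ that is nonzero mod $p$ lies in the kernel of $\mathsf H$. A vector with a known syndrome can then be recovered mod $p$ from any version of it with an error in $\mathcal E$.

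The decoder first recovers $h$ in this way, and hence the private message. It then subtracts $q_1h$ from $\hat S$ and recovers $u+v$ mod $p$, whose syndrome is $2c$. The vector $\mathsf H'(u+v)-2c'$ is the sum of the two messages in the common layer.

\subsubsection{The Achievable Rates}
By \eqref{eq:layer}, user 1 has total rate at least $\log(a/\delta)-C$ and user 2 has rate at least $\log(b/\delta)-C$.

We may also share time between several rectangles, with the same prime $p$. Each user places the first coordinates of its message in the common layers and the remaining ones in its private layers, padding with zeros if needed. The decoder adds the private parts itself. Averaging over the ensemble gives a deterministic code.

Therefore $\mathcal C(\delta)$ contains the following set $\mathcal L(\delta)$. It consists of all $(R_1,R_2)\in\R_+^2$ such that $(R_1+C,R_2+C)$ is coordinatewise at most a convex combination of points
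\begin{align*}
\big(\log(a/\delta),\ \log(b/\delta)\big)
\end{align*}
coming from $\delta$-flat rectangles with $a,b\ge8\delta$.

Now take a $\delta$-flat rectangle with $a^{\nu_1}b^{\nu_2}\ge\mathcal A_\nu(\delta)/2$. If one of its sides is below $\sqrt\delta$, replace it by a strip, which loses only a constant factor. We obtain
\begin{align}\label{eq:inner}
\sup_{\mathcal L(\delta)}(\nu_1R_1+\nu_2R_2)\ge\big(\nu_1+\nu_2-\theta(\nu)\big)\ell-C .
\end{align}

\subsection{Converse}
Fix any code with length $n$, rates $R_1,R_2$ and error probability $\epsilon$. Let $X,Y\in[0,1]^n$ be the transmitted codewords, and let $\Gamma$ be the vector with entries
\begin{align*}
\Gamma_i=\lfloor g(X_i,Y_i)/\delta\rfloor .
\end{align*}
We write $A\lesssim B$ to mean
\begin{align*}
A\le B+Cn\big(\log\ell+\epsilon(R_1+R_2)\big).
\end{align*}
A vector whose $n$ entries each take at most $C\ell^4$ values has entropy $\lesssim0$. This applies to lengths in $[\delta,L]$ that are \emph{rounded} up to the next number of the form $2^j\delta$.

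We need two geometric lemmas.

\begin{lemma}\label{lem:cells}
Let $P_1,P_2$ be probability measures on $[0,1]$. There are two partitions of $[0,1]$, each into at most $C\ell^2$ intervals (single points allowed), such that the product cells $I\times J$ are \emph{good}, apart from \emph{bad} cells of total $P_1\times P_2$ measure at most $C/\ell$. Here a cell is good if, on its closure, each $f\in\{g_x,g_y,K_0\}$ either satisfies $|f|\le\delta^5$, or has no zero and satisfies $\max|f|\le2\min|f|$.
\end{lemma}

\begin{lemma}\label{lem:closure}
Let $G$ be the normal form of $g$ on a regular rectangle with sides $a,b$, and suppose $|K_G|\ge\kappa>0$. Then $\kappa ab\le4\log2$. Moreover, if $s_j,s_j'\in[0,a]$ and $t_k,t_k'\in[0,b]$ satisfy
\begin{align*}
|G(s_j,t_k)-G(s_j',t_k')|\le\delta\quad\text{for all }j,k\in\{1,2\},
\end{align*}
then $\kappa\,|s_1-s_1'|\,|s_1-s_2|\,|t_1-t_2|\le C\delta$.
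\end{lemma}

Both are proved in the Appendix.

\subsubsection{Localizing the Inputs}
For each $i$, apply Lemma \ref{lem:cells} to the laws of the independent variables $X_i$ and $Y_i$. Let $\Lambda_i=I_i\times J_i$ be the cell that contains $(X_i,Y_i)$, and let $\Lambda=(\Lambda_1,\dots,\Lambda_n)$. Then $H(\Lambda)\lesssim0$, and $\Lambda_i$ is bad with probability at most $C/\ell$.

For a good cell put
\begin{align*}
\lambda_i=\max\big(\delta,\inf_{\Lambda_i}|g_x|\big),\qquad\mu_i=\max\big(\delta,\inf_{\Lambda_i}|g_y|\big).
\end{align*}
For a bad cell put $\lambda_i=\mu_i=L$. In both cases
\begin{align}\label{eq:lip}
|g_x|\le2\lambda_i,\qquad|g_y|\le2\mu_i\qquad\text{on }\Lambda_i .
\end{align}
Define
\begin{align*}
&a_i=\max(\delta,\lambda_i|I_i|),&&b_i=\max(\delta,\mu_i|J_i|),\\
&\bar X_i=\lfloor\lambda_iX_i/\delta\rfloor,&&\bar Y_i=\lfloor\mu_iY_i/\delta\rfloor .
\end{align*}

\begin{lemma}\label{lem:fano}
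Each of $H(W|\Gamma)$, $H(M_1|\bar X,\Lambda)$ and $H(M_2|\bar Y,\Lambda)$ is $\lesssim0$.
\end{lemma}
\begin{proof}
Since $|Z_i-\delta\Gamma_i|\le\delta(1+|N_i|)$,
\begin{align*}
I(W;Z|\Gamma)\le h(Z|\Gamma)-h(Z|M_1,M_2)\le Cn .
\end{align*}
Fano's inequality gives $H(W|Z)\lesssim0$, and the first claim follows.

Given $\Lambda$, the vector $\bar X$ is a function of $M_1$. Hence
\begin{align*}
I(M_1;M_2|\bar X,\Lambda)\le I(M_1;M_2|\Lambda)\le H(\Lambda)\lesssim0 .
\end{align*}
By \eqref{eq:lip}, each $\Gamma_i$ takes a bounded number of values given $(\bar X,\Lambda,M_2)$. Since $W$ and $M_2$ determine $M_1$,
\begin{align*}
H(M_1|\bar X,\Lambda,M_2)\le H(\Gamma|\bar X,\Lambda,M_2)+H(W|\Gamma)\lesssim0 .
\end{align*}
Adding the last two displays proves the second claim. The third is symmetric.
\end{proof}

Given $\Lambda$, the variable $\bar X_i$ takes at most $Ca_i/\delta$ values, and $\bar Y_i$ at most $Cb_i/\delta$. So Lemma \ref{lem:fano} gives
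\begin{align}\label{eq:single}
nR_1\lesssim\sum_i\E\log\frac{a_i}\delta,\qquad nR_2\lesssim\sum_i\E\log\frac{b_i}\delta .
\end{align}

\subsubsection{Colliding Codewords}
Let $O=(W,\Gamma,\Lambda)$, and let $(M_1',M_2')$ be a conditionally independent copy of $(M_1,M_2)$ given $O$. Put
\begin{align*}
U=(M_1,M_1'),\qquad V=(M_2,M_2',\Lambda).
\end{align*}
Let $\tilde U=(\tilde M_1,\tilde M_1')$ be a conditionally independent copy of $U$ given $V$. Denote the codewords of the new messages by $X',Y',\tilde X,\tilde X'$.

The pair $(\tilde U,V)$ has the same law as $(U,V)$. Therefore $X_i,X_i',\tilde X_i,\tilde X_i'\in I_i$ and $Y_i,Y_i'\in J_i$, and
\begin{equation}\label{eq:coll}
\begin{aligned}
|g(X_i,Y_i)-g(X_i',Y_i')|&\le\delta,\\
|g(\tilde X_i,Y_i)-g(\tilde X_i',Y_i')|&\le\delta .
\end{aligned}
\end{equation}
Also $M_1M_2=M_1'M_2'$ and $\tilde M_1M_2=\tilde M_1'M_2'$, so
\begin{align}\label{eq:group}
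(M_1')^{-1}M_1=M_2'M_2^{-1}=(\tilde M_1')^{-1}\tilde M_1 .
\end{align}
Thus, given $U$, the message $\tilde M_1$ determines $\tilde M_1'$, and $M_2$ determines $M_2'$.

Let $T_i$ be the set of $y\in J_i$ for which some $y'\in J_i$ satisfies both inequalities \eqref{eq:coll} with $(y,y')$ in place of $(Y_i,Y_i')$. This set is determined by $(U,\tilde U,\Lambda)$ and contains $Y_i$. Define four lengths, all in $[\delta,L]$:
\begin{align*}
w_i&=\max(a_i,b_i),\\
\sigma_i&=\max\big(\delta,\ \lambda_i|X_i-X_i'|,\ \mu_i|Y_i-Y_i'|\big),\\
\tau_i&=\max\big(\delta,\ \lambda_i|X_i-\tilde X_i|\big),\\
\omega_i&=\max\big(\delta,\ \mu_i\operatorname{diam}T_i\big).
\end{align*}
Put $\Pi_i=w_i\sigma_i\tau_i\omega_i$.

\begin{lemma}\label{lem:entropy}
We have $2n(R_1+R_2)\lesssim\sum_i\E\log(\Pi_i/\delta^4)$.
\end{lemma}
\begin{proof}
By conditional independence, $H(U,V,\tilde U)=2H(U,V)-H(V)$. The chain rule then gives
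\begin{align}\label{eq:chain}
2H(U,V)-H(U)-H(V)=H(\tilde U|U)+H(V|U,\tilde U).
\end{align}
Since $O$ is a function of $(M_1,M_2)$,
\begin{align*}
H(U,V)&=2n(R_1+R_2)-H(O),\\
H(U)&=2nR_1-I(M_1;M_1'),\\
H(V)&\lesssim2nR_2-I(M_2;M_2').
\end{align*}
Lemma \ref{lem:fano} gives $H(O)\lesssim H(\Gamma)$. Substituting into \eqref{eq:chain} and using \eqref{eq:group}, we get
\begin{equation}\label{eq:four}
\begin{aligned}
2n(R_1+R_2)\lesssim{}&H(\Gamma)\\
&+\big[H(\Gamma)-I(M_1;M_1')-I(M_2;M_2')\big]\\
&+H(\tilde M_1|U)+H(M_2|U,\tilde U,\Lambda).
\end{aligned}
\end{equation}
We bound the four terms in order.

\emph{First term.} Given $\Lambda$, the variable $\Gamma_i$ takes at most $Cw_i/\delta$ values, by \eqref{eq:lip}. So $H(\Gamma)\lesssim\sum_i\E\log(w_i/\delta)$.

\emph{Second term.} Let $\hat\sigma_i$ be the rounded value of $\sigma_i$, and let $D=(\Lambda,\hat\sigma_1,\dots,\hat\sigma_n)$. Then $H(D)\lesssim0$. Put
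\begin{align*}
X_i^D=\lfloor\lambda_iX_i/\hat\sigma_i\rfloor,\qquad Y_i^D=\lfloor\mu_iY_i/\hat\sigma_i\rfloor .
\end{align*}
Given $(X^D,Y^D,D)$, the variable $\Gamma_i$ takes at most $C\hat\sigma_i/\delta$ values. Hence
\begin{align*}
H(\Gamma)\lesssim H(X^D|D)+H(Y^D|D)+\sum_i\E\log\frac{\sigma_i}\delta .
\end{align*}
The vector $X^D$ is a function of $(M_1,D)$, and each of its entries takes at most three values given $(M_1',D)$. Therefore
\begin{align*}
H(X^D|D)&\le I(M_1;M_1'|D)+n\log3\\
&\lesssim I(M_1;M_1').
\end{align*}
In the same way $H(Y^D|D)\lesssim I(M_2;M_2')$. So the second term is $\lesssim\sum_i\E\log(\sigma_i/\delta)$.

\emph{Third term.} Given $U$, $\Lambda$ and the rounded values of the $\tau_i$, the variable $\lfloor\lambda_i\tilde X_i/\delta\rfloor$ takes at most $C\tau_i/\delta$ values. The pair $(\tilde M_1,\Lambda)$ has the law of $(M_1,\Lambda)$, so Lemma \ref{lem:fano} applies to it. Hence $H(\tilde M_1|U)\lesssim\sum_i\E\log(\tau_i/\delta)$.

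\emph{Fourth term.} Given $(U,\tilde U,\Lambda)$, the variable $\bar Y_i$ takes at most $C\omega_i/\delta$ values. By Lemma \ref{lem:fano}, the last term is $\lesssim\sum_i\E\log(\omega_i/\delta)$.

Adding the four bounds proves the lemma.
\end{proof}

\subsubsection{The Bound on One Cell}
The next estimate holds for every realization. We drop the index $i$.

\begin{lemma}\label{lem:onecell}
On a good cell, $\Pi\le3(ab)^2$. If $a,b>\delta$, the closure of the cell is a regular rectangle with sides $a,b$. If, in addition, its defect satisfies $\Delta>L\delta$, then
\begin{align*}
\Pi\le C(ab)^2\,\delta/\Delta .
\end{align*}
\end{lemma}
\begin{proof}
If $\lambda>\delta$, then $|g_x|\ge\lambda$ on the cell, and \eqref{eq:lip} and \eqref{eq:coll} give
\begin{align}\label{eq:compare}
\lambda|X-X'|\le\delta+2\mu|Y-Y'| .
\end{align}
If $\lambda=\delta$, this is trivially true. It also holds with the two users exchanged. Hence $\sigma\le3\min(a,b)$. Clearly $\tau\le a$ and $\omega\le b$, which proves the first claim.

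If $a,b>\delta$, then $\lambda,\mu>\delta$, and regularity follows from the definition of a good cell.

Suppose also that $\Delta>L\delta$. We cannot have $|K_0|\le\delta^5$ on the cell, since this would give $|K|\le\delta$ and $\Delta\le L\delta$. So $|K_0|$ varies by a factor of at most $2$, while $g_x^2g_y^2$ varies by a factor of at most $16$. Thus $\kappa\le|K_G|\le32\kappa$ for some $\kappa>0$, and
\begin{align}\label{eq:defect}
\Delta\le32\kappa\,ab\min(a,b).
\end{align}

We claim that $\kappa\sigma\tau\omega\le C\delta$. By \eqref{eq:compare} with the users exchanged, $\sigma\le3\max(\delta,\lambda|X-X'|)$. Suppose first that $\lambda|X-X'|$, $\tau$ and $\omega$ all exceed $\delta$. Apply Lemma \ref{lem:closure}, with $s_1,s_1',s_2,s_2'$ corresponding to $X,X',\tilde X,\tilde X'$, and with $t_1,t_2$ corresponding to any two points of $T$. This gives the claim. Otherwise, one of $\sigma,\tau,\omega$ is at most $3\delta$ and the product of the other two is at most $3ab$. The claim then follows from $\kappa ab\le4\log2$.

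Finally, by \eqref{eq:defect},
\begin{equation*}
\Pi\le C\max(a,b)\,\frac\delta\kappa\le C(ab)^2\frac\delta\Delta .\qedhere
\end{equation*}
\end{proof}

\subsubsection{The Rate Bound}
Suppose $\nu_1\ge\nu_2$. In the other case, exchange $a_i$ with $b_i$ and $\nu_1$ with $\nu_2$ in the definition of $\Xi_i$ below. Write $\theta=\theta(\nu)$ and
\begin{align*}
\Xi_i=\Pi_i^{\nu_2/2}\,a_i^{\nu_1-\nu_2}.
\end{align*}
Adding $\nu_2/2$ times Lemma \ref{lem:entropy} to $\nu_1-\nu_2$ times the first inequality of \eqref{eq:single} gives
\begin{align}\label{eq:weighted}
n(\nu_1R_1+\nu_2R_2)\lesssim n(\nu_1+\nu_2)\ell+\sum_i\E\log\Xi_i .
\end{align}

We show that $\Xi_i\le C\delta^\theta$ on every good cell. By Lemma \ref{lem:onecell}, $\Xi_i\le Ca_i^{\nu_1}b_i^{\nu_2}$. There are three cases.
\begin{itemize}
\item If $\min(a_i,b_i)=\delta$, then $\Xi_i\le C\delta^{\nu_2}\le C\delta^\theta$, by \eqref{eq:theta}.
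\item If $a_i,b_i>\delta$ and $\Delta\le L\delta$, then $\Xi_i\le C\mathcal A_\nu(L\delta)\le C\delta^\theta$, by \eqref{eq:hom}.
\item If $a_i,b_i>\delta$ and $\Delta>L\delta$, note that the closure of the cell is $\Delta$-flat. So $a_i^{\nu_1}b_i^{\nu_2}\le C\Delta^\theta$, by \eqref{eq:hom}. Lemma \ref{lem:onecell} and the inequality $\theta\le\nu_2/2$ then give
\begin{align*}
\Xi_i\le C\Delta^\theta(\delta/\Delta)^{\nu_2/2}\le C\delta^\theta .
\end{align*}
\end{itemize}
On a bad cell $\Xi_i\le C$, and bad cells have probability at most $C/\ell$. Hence $\E\log\Xi_i\le-\theta\ell+C$, and \eqref{eq:weighted} becomes
\begin{align*}
(1-C\epsilon)(\nu_1R_1+\nu_2R_2)\le(\nu_1+\nu_2-\theta)\ell+C\log\ell .
\end{align*}
Letting $\epsilon\to0$ and using \eqref{eq:inner} completes the proof of Theorem \ref{thm:main}.

\section{Degrees of Freedom}\label{sec:dof}
In this section we describe the limit of the capacity region. Let $\mathcal D$ be the set of $(d_1,d_2)\in\R_+^2$ such that
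\begin{align*}
\nu_1d_1+\nu_2d_2\le\nu_1+\nu_2-\theta(\nu)
\end{align*}
for all positive integers $\nu_1,\nu_2$. Let $\mathcal P$ be the pentagon
\begin{align*}
\mathcal P=\{(d_1,d_2)\in[0,1]^2:\ d_1+d_2\le3/2\}.
\end{align*}
For comparison, a receiver that decodes both messages is limited to $d_1+d_2\le1$.

\begin{theorem}\label{thm:dof}
Under the assumptions of Section \ref{sec:prelim}, both the capacity region $\mathcal C(\delta)$ and the lattice region $\mathcal L(\delta)$, divided by $\ell$, converge to $\mathcal D$ in Hausdorff distance as $\delta\to0$. Moreover:
\begin{enumerate}
\item[(a)] $\mathcal P\subseteq\mathcal D\subseteq[0,1]^2$, and $\mathcal D=[0,1]^2$ if and only if $K\equiv0$.
\item[(b)] Suppose that $g_xg_y$ has no zero in $\mathcal S$, and that $K_xK_y\ne0$ at every zero of $K$ in $\mathcal S$, if there are any. Then $\mathcal D=\mathcal P$, and the largest rate achievable by both users simultaneously is
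\begin{align*}
\tfrac34\log(1/\delta)+O(\log\log(1/\delta)).
\end{align*}
\item[(c)] If $g=x+y+\epsilon x^my$, with $\epsilon>0$ and an integer $m\ge2$, then
\begin{align*}
\mathcal D=\{(d_1,d_2)\in[0,1]^2:\ md_1+2d_2\le m+1\}.
\end{align*}
In particular, the largest common rate has $(m+1)/(m+2)$ degrees of freedom.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $\mathcal C(\delta)/\ell$ are uniformly bounded, by Theorem \ref{thm:main}. Any subsequential limit of $\mathcal L(\delta)/\ell$ is compact, convex, and closed under decreasing the coordinates within $\R_+^2$. By \eqref{eq:inner} and the converse, its support function equals $\nu_1+\nu_2-\theta(\nu)$ in every positive integer direction $\nu$. These values determine such a set, so the limit is $\mathcal D$. Any subsequential limit of $\mathcal C(\delta)/\ell$ contains this limit and, by the converse, lies in $\mathcal D$. This proves the convergence.

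(a) Every regular rectangle has sides at most $L$, so $\mathcal D\subseteq[0,1]^2$. The strips give the points $(1,1/2)$ and $(1/2,1)$, so $\mathcal P\subseteq\mathcal D$. If $K\equiv0$, a fixed regular rectangle is $\delta$-flat for every $\delta$, and it gives the point $(1,1)$.

Suppose $K\not\equiv0$. Near each point of $\mathcal S$, some directional derivative of $K_0$, of some order $j\ge0$, is bounded away from zero. By compactness and divided differences, there is an integer $j_0$ such that $\max|K_0|\ge cr^{j_0}$ on every square of side $r$ in $\mathcal S$. For a regular rectangle, each of $\min(a,b)$, $|I|$ and $|J|$ is at least $c\,ab$, and $|K|\ge c|K_0|$. Hence $\Delta\ge c(ab)^{j_0+3}$. This gives $\theta(1,1)>0$, so $(1,1)\notin\mathcal D$.

(b) By compactness, at each point of $\mathcal S$ either $|K|\ge c$, or both $|K_x|\ge c$ and $|K_y|\ge c$. So on every rectangle $\max|K|\ge c\max(|I|,|J|)$. Since $a\asymp|I|$ and $b\asymp|J|$, it follows that $\Delta\ge c(ab)^2$. Together with \eqref{eq:theta}, this gives $\theta(1,1)=1/2$, and hence $\mathcal D=\mathcal P$. Theorem \ref{thm:main} bounds the common rate by $\frac34\ell+O(\log\ell)$. Equal time sharing between the two strips achieves $\frac34\ell-O(1)$.

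(c) Here $g_x,g_y\asymp1$, and
\begin{align*}
K=\frac{\epsilon m(m-1)x^{m-2}}{(1+\epsilon mx^{m-1}y)^2}.
\end{align*}
On every regular rectangle $\max|K|\ge c|I|^{m-2}$, and $\min(|I|,|J|)\ge|I||J|$. So $\Delta\ge c\,a^mb^2$, which gives $\theta(m,2)\ge1$ and $md_1+2d_2\le m+1$. The vertex $(1,1/2)$ lies in $\mathcal P$. The vertex $(1-1/m,1)$ comes from the rectangle $[0,c\delta^{1/m}]\times[0,c]$, which is $\delta$-flat when $c$ is small.
\end{proof}

\section{Conclusion}\label{sec:concl}
For two users, inputs in $[0,1]$ and an analytic channel with weak additive noise, companded nested lattice codes achieve the degrees of freedom region for computing a sum, and this region is determined by the flat rectangles of the channel. Our codes use a prime that grows with the SNR, and we do not claim achievability for a fixed small field. We do not know whether the term $O(\log\log(1/\delta))$ in the converse is needed. The case of three or more users is not treated here.

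\section{Appendix}
In the proofs that use the normal form we write $\rho=G_s/G_t\in[1/2,2]$. By the definition of curvature,
\begin{align}\label{eq:cross}
\log\frac{\rho(s_2,t_2)\,\rho(s_1,t_1)}{\rho(s_2,t_1)\,\rho(s_1,t_2)}=\int_{s_1}^{s_2}\!\!\int_{t_1}^{t_2}K_G\,dt\,ds .
\end{align}

\subsection{Proof of Lemma \ref{lem:adder}}
Define $\alpha,\beta$ by $\alpha(0)=\beta(0)=0$ and
\begin{align*}
\alpha'(s)=\rho(s,0),\qquad\beta'(t)=\rho(0,0)/\rho(0,t).
\end{align*}
Both derivatives lie in $[1/4,4]$. Put $a'=\alpha(a)$ and $b'=\beta(b)$, so that $a'\in[a/4,4a]$ and $b'\in[b/4,4b]$. On $[0,a']\times[0,b']$ let
\begin{align*}
\tilde G(\xi,\eta)=G\big(\alpha^{-1}(\xi),\beta^{-1}(\eta)\big).
\end{align*}
Its two partial derivatives lie in $[1/4,8]$. Their ratio is $\rho\beta'/\alpha'$, so \eqref{eq:cross} gives
\begin{align*}
|\tilde G_\xi-\tilde G_\eta|\le8\big|\log(\tilde G_\xi/\tilde G_\eta)\big|\le8ab\max|K_G| .
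\end{align*}

For $0\le r\le a'+b'$ put
\begin{align*}
f(r)=\tilde G\Big(\frac{ra'}{a'+b'},\frac{rb'}{a'+b'}\Big).
\end{align*}
Then $f'\in[1/4,8]$. Extend $f$ to $\R$ with slope one. On a segment $\xi+\eta=r$ inside the rectangle, $\xi$ varies by at most $\min(a',b')\le4\min(a,b)$. Integrating along this segment,
\begin{align*}
|\tilde G(\xi,\eta)-f(\xi+\eta)|\le32\Delta\le32\delta .
\end{align*}
Take $F=f^{-1}$, which is $4$-Lipschitz. Let $\phi$ and $\psi$ be $\alpha^{-1}$ and $\beta^{-1}$, followed by the return to the original coordinates. The lemma follows.

\subsection{Proof of Lemma \ref{lem:cells}}
Let $m=\lceil\ell^2\rceil$. Cut $[0,1]$ at the $m$-quantiles of $P_1$, keeping the cut points as separate one-point intervals. This gives at most $2m+1$ intervals, and those that are not cut points have mass at most $1/m$. Do the same for $P_2$.

Consider the sets $E=\{f>z\}\cap\mathcal S$, where $f\in\{g_x,g_y,K_0\}$ and $z=\pm2^j\delta^5$ with $j\ge0$. Only $O(\ell)$ pairs $(f,z)$ give a set other than $\emptyset$ and $\mathcal S$. Say that $E$ \emph{splits} a cell if the cell meets both $E$ and its complement. If no such set splits a cell, then on its closure each $f$ stays between two consecutive thresholds, so the cell is good. It therefore suffices to show that the cells split by one set $E$ have total mass at most $C/m$.

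A split cell meets the boundary of $E$. A monotone arc meets at most $4m+2$ cells, because the two cell indices are monotone along it. By (F2), at most $Cm$ cells are split. Those in which neither factor is a cut point have mass at most $m^{-2}$ each, and so total mass at most $C/m$.

Next let $x$ be a cut point of the first partition. By (F2), at most $C$ cells $\{x\}\times J$ are split. In each of them $J$ is not a single point, so $P_2(J)\le1/m$. Summing over $x$ gives total mass at most $C/m$. The cut points of the second partition are handled in the same way.

\subsection{Proof of Lemma \ref{lem:closure}}
The function $K_G$ has constant sign. Applying \eqref{eq:cross} to the whole rectangle gives $\kappa ab\le4\log2$.

The substitution $(s,t,G)\mapsto(a-s,b-t,-G)$ preserves the hypotheses, so we may assume $s_1\le s_1'$. If $s_1'-s_1\le6\delta$, the conclusion follows from the bound on $\kappa ab$. Otherwise put $u^*=s_1'-3\delta$, so that $u^*-s_1\ge(s_1'-s_1)/2$.

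We move $s_1$ to $u^*$ while holding three of the four values of $G$ fixed. For $u\in[s_1,u^*]$ define $Q_1(u)$, $Q_2(u)$ and $S(u)$ by
\begin{align*}
G(u,Q_k(u))&=G(s_1,t_k),\quad k=1,2,\\
G(S(u),Q_1(u))&=G(s_2,t_1).
\end{align*}
These points exist inside the rectangle. Indeed, $G(u,t_k)\ge G(s_1,t_k)$, while
\begin{align*}
G(u,t_k')\le G(s_1',t_k')-3\delta\le G(s_1,t_k)-2\delta .
\end{align*}
So $Q_k(u)$ exists and lies in $[t_k'+\delta,t_k]$. Then $G(s_2,Q_1)\le G(s_2,t_1)$, while
\begin{align*}
G(s_2',Q_1)\ge G(s_2',t_1')+\delta\ge G(s_2,t_1).
\end{align*}
So $S(u)$ exists and lies between $s_2$ and $s_2'$. All three functions are smooth, by the implicit function theorem.

Let $\Psi(u)=G(S(u),Q_2(u))$, so that $\Psi(s_1)=G(s_2,t_2)$. At $u=u^*$, the bounds $G_s,G_t\in[1,2]$ give first $|Q_k-t_k'|\le7\delta$ and then $|S-s_2'|\le15\delta$. Hence $|\Psi(u^*)-G(s_2',t_2')|\le44\delta$, and
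\begin{align}\label{eq:psi}
|\Psi(u^*)-\Psi(s_1)|\le45\delta .
\end{align}

On the other hand, $Q_k'=-\rho(u,Q_k)$ and $S'=\rho(u,Q_1)/\rho(S,Q_1)$. Using \eqref{eq:cross},
\begin{align*}
\Psi'(u)&=G_t(S,Q_2)\,\rho(u,Q_2)\,\big(e^{\chi(u)}-1\big),\\
\chi(u)&=\int_u^{S}\!\!\int_{Q_1}^{Q_2}K_G\,dt\,ds .
\end{align*}
The differences $G(S,Q_1)-G(u,Q_1)$ and $G(u,Q_2)-G(u,Q_1)$ do not depend on $u$. Therefore $S-u$ and $Q_2-Q_1$ keep their signs, and
\begin{align*}
|S-u|\ge\tfrac12|s_2-s_1|,\qquad|Q_2-Q_1|\ge\tfrac12|t_2-t_1| .
\end{align*}
Also $|\chi|\le4\log2$, so $|e^\chi-1|\ge|\chi|/16$. It follows that $\Psi'$ has constant sign and
\begin{align*}
|\Psi'|\ge\frac{\kappa}{128}\,|s_1-s_2|\,|t_1-t_2| .
\end{align*}
Integrating over $[s_1,u^*]$ and comparing with \eqref{eq:psi} proves the lemma.

\begin{thebibliography}{99}
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
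\bibitem{NG07} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{NG11} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{NW} U. Niesen and P. Whiting, ``The degrees of freedom of compute-and-forward,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{GBS} M. Goldenbaum, H. Boche, and S. Sta\'nczak, ``Nomographic functions: Efficient computation in clustered Gaussian sensor networks,'' arXiv:1310.7123.
\bibitem{SP} A. G. Sahebi and S. S. Pradhan, ``Nested lattice codes for arbitrary continuous sources and channels,'' arXiv:1202.0864.
\bibitem{PP} A. Padakandla and S. S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.
\bibitem{Lim} S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, ``A joint typicality approach to compute-forward,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
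\bibitem{ShP} F. Shirani and S. S. Pradhan, ``Lattices from linear codes: Source and channel networks,'' arXiv:2202.11238.
\bibitem{KND} N. Karamchandani, U. Niesen, and S. Diggavi, ``Computation over mismatched channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, 2013.
\bibitem{BB} W. Blaschke and G. Bol, \emph{Geometrie der Gewebe}. Springer, 1938.
\bibitem{ER} G. Elekes and L. R\'onyai, ``A combinatorial problem on polynomials and rational functions,'' \emph{J. Combin. Theory Ser. A}, vol. 89, 2000.
\bibitem{RZ} O. E. Raz and J. Zahl, ``On the dimension of exceptional parameters for nonlinear projections, and the discretized Elekes--R\'onyai theorem,'' \emph{Geom. Funct. Anal.}, vol. 34, 2024.
\bibitem{Christ} M. Christ, ``On trilinear oscillatory integral inequalities and related topics,'' arXiv:2007.12753.
\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol. 19, 2010.
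\bibitem{CCW} A. Carbery, M. Christ, and J. Wright, ``Multidimensional van der Corput and sublevel set estimates,'' \emph{J. Amer. Math. Soc.}, vol. 12, 1999.
\bibitem{FGLNP} J. Fox, M. Gromov, V. Lafforgue, A. Naor, and J. Pach, ``Overlap properties of geometric expanders,'' \emph{J. Reine Angew. Math.}, vol. 671, 2012.
\bibitem{vdD} L. van den Dries, ``A generalization of the Tarski--Seidenberg theorem, and some nondefinability results,'' \emph{Bull. Amer. Math. Soc.}, vol. 15, 1986.
\bibitem{vdDM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
\end{thebibliography}
\end{document}
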